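# Erasing the Excitation: Identifying Linear Systems under Arbitrarily Large Adaptive Attacks Takes Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many samples are needed to identify a linear system when no bound on the attacks is available. The system has dimension $d$, is fully observed and fully actuated, and is driven by Gaussian noise. At each time, an adversary that sees the past attacks with probability $p$. First, we prove that every learner needs at least $(1-p)^{-d}/3$ samples to reach constant accuracy. This holds at every positive noise level, even if the system is a contraction, the attack times are disclosed, the attack signs are fair, and the learner applies adaptive inputs of any size sublinear in the state. With disclosed times and strong inputs, waiting for $d$ consecutive attack-free steps is optimal up to a constant factor. Second, we determine the sample complexity under bounded attacks in the high signal-to-noise regime. Third, we show that the restriction on the inputs is sharp. If they are proportional to the state, with any positive gain, a normalized $l_1$-norm estimator needs only $\tilde O(d)$ samples against attacks of any size.

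## I. Introduction

System identification estimates the parameters of a dynamical system from its trajectory. We study the linear system $x_{t+1}=A^*x_t+u_t+n_t+w_t$, where $A^*$ is unknown, $u_t$ is the learner's input, $n_t$ is noise, and $w_t$ is an occasional attack. Without attacks, least squares is consistent under an excitation condition [2]. For well-behaved systems it needs about $d$ samples, taken from one trajectory [3] or from many short ones [4]. Random inputs also allow identification under bounded adversarial disturbances [5].

For occasional attacks, nonsmooth estimators recover $A^*$ exactly [6], [7]. Kim and Lavaei [1] extended this to adaptive attacks with nonzero mean. They showed that the $l_1$-norm estimator succeeds if the attack signs are fair or if $p<1/2$, and they named defense against arbitrarily large attacks as the goal. Their sample bound, however, grows with the tenth power of the attack size. Subsequent work adds noise and retains a sub-Gaussian bound on the attacks [8], [9]. The negative result in [9] concerns the consistency of convex one-stage estimators.

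Unbounded outliers have been handled when they corrupt independent samples [12], independent trajectories [10], or the recorded states [11]. In each of these settings, an outlier does not move the regressors of the clean data. An attack on the dynamics does.

In this paper, we determine when arbitrarily large attacks on the dynamics can be withstood. We treat three scenarios.

1. **Unbounded attacks and sublinear inputs.** Neighborhoods of *any* two matrices whose difference has rank $k<d$ cannot be distinguished before $\lceil d/k\rceil$ consecutive attack-free steps occur (Theorem 2). Identification therefore takes at least $(1-p)^{-d}/3$ samples. Theorem 3 gives the corresponding upper bounds. The lower bound also holds for the noiseless dynamics of [1], under all of its assumptions, if the sensors have any Gaussian noise (Corollary 1).
2. **Attacks bounded by $W$.** With input size $U$ and noise level $\sigma\ll U$, the sample complexity has order $d\log(W/\sigma)/\log(U/\sigma)$ over an exponentially long range (Theorem 4).
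3. **Unbounded attacks and inputs proportional to the state.** A linear program succeeds with $\tilde O(d)$ samples under both attack models of [1] (Theorem 5).

The attacker cannot predict the noise or the inputs, but it can cancel their value afterwards. It keeps a hyperplane and moves the state to a very large vector whose first $d-1$ iterates lie in that hyperplane. Noise and inputs push these states off the hyperplane. Since the states are very large and linearly independent, a minute rotation of the hyperplane contains them again. The next attack is so much larger that the next rotation barely affects the earlier states. In the end, all clean regressors lie close to one hyperplane. The main difficulty is that these attacks depend on $A^*$ and could themselves reveal it.

Exponential lower bounds are known for underactuated systems [13] and for worst-case identification with adversarial noise at every step [14]. Here every direction is excited at every step, and the learner may know which transitions are clean. Our construction draws on two earlier ideas. In explosive autoregressions with repeated roots, the sample covariance is ill-conditioned along a direction determined by future noise, which makes least squares inconsistent [15], [16]. Also, undetectable attacks on known systems use output-nulling subspaces [17].

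Section II collects the tools, and Section III states the model. Section IV contains the results and their proofs. Section V gives examples, and Section VI concludes.

**Notation.** Throughout, $d\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbb B(A,\epsilon)$ is the closed operator-norm ball. We write $s_{\min}(Y)$ for the least singular value, $Y^+$ for the pseudoinverse, $e_i$ for the coordinate vectors, and $x^i$ for the entries of a vector $x$. Total variation distance is abbreviated TV, and $\operatorname{sgn}(0)=0$. The letter $c$ denotes a sufficiently large absolute constant that may change between statements.

## II. Preliminaries

Let $k,L\ge1$ satisfy $kL<d$, and fix $D\in\mathbb R^{(d-kL)\times d}$. For $A\in\mathbb R^{d\times d}$ and $C\in\mathbb R^{k\times d}$, stack the blocks below to form the square matrix

$$\Gamma(A,C)=[\,C;\ CA;\ \dots;\ CA^{L-1};\ D\,].$$

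When it is invertible, put $g(A,C)=\Gamma(A,C)^{-1}e_d$. Then $CA^ig=0$ for $0\le i<L$. The first lemma is the classical invariance of observability under output injection.

**Lemma 1.** *For every $H\in\mathbb R^{d\times k}$, we have $\Gamma(A+HC,C)=\Lambda\Gamma(A,C)$ for a matrix $\Lambda$ with $\det\Lambda=1$ and $\Lambda e_d=e_d$.*

*Proof.* We have
$$C(A+HC)^i=CA^i+\sum_{l<i}\big[C(A+HC)^{i-1-l}H\big]CA^l.$$
Thus $\Lambda$ is the direct sum of a unit lower triangular matrix of size $kL$ and an identity matrix. ∎

The next lemma compares two mixtures through a change of parameter that may depend on all the data.

**Lemma 2.** *Let $\mathbb P_0,\mathbb P_1$ be laws of $(A,\omega)$ with densities $f_0,f_1$ relative to the product of Lebesgue measure and a $\sigma$-finite measure. Suppose that a measurable map $S$ satisfies*
$$\mathbb P_0\big(f_1(A+S(\omega),\omega)\ge(1-a)f_0(A,\omega)\big)\ge1-a$$
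*for some $a\in(0,1)$. Then the two laws of $\omega$ are within $2a$ in TV.*

*Proof.* For fixed $\omega$, the map $A\mapsto A+S(\omega)$ is a translation. For any event $E$ determined by $\omega$, Fubini's theorem gives
$$\mathbb P_1(E)=\int_E\int f_1(A+S(\omega),\omega)\,dA\,d\omega\ge(1-a)(\mathbb P_0(E)-a)\ge\mathbb P_0(E)-2a.\qquad∎$$

We also use four published facts.

**Lemma 3.**

1. *The unit sphere of $\mathbb R^d$ has an $\epsilon$-net with at most $(1+2/\epsilon)^d$ points [19].*
2. *If $X$ is a fixed $d\times d$ matrix plus a matrix of independent $N(0,s^2)$ entries, then $\mathbb P(\|X^{-1}\|\ge a)\le2.35\sqrt d/(as)$ [20].*
3. *A sum $Z$ of $T$ martingale differences in $\mathbb R^d$, each of norm at most 1, satisfies $\mathbb P(\|Z\|\ge a)\le2e^{-a^2/(2T)}$ [21].*
4. *Closures and polynomial images of a semialgebraic set are semialgebraic and have no larger dimension. If a semialgebraic map has image of dimension at most $a$ and fibers of dimension at most $b$, its domain has dimension at most $a+b$ [22].*

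## III. Problem Formulation

Consider the system
$$x_{t+1}=A^*x_t+u_t+n_t+w_t,\qquad t=0,\dots,T-1.\tag{1}$$
Let $\mathcal F_t$ be generated by $x_0$ and all variables drawn before time $t$.

**Assumption 1 (Noise and attack times).** The noises $n_t\sim N(0,\sigma^2I)$ and the indicators $\xi_t\sim\mathrm{Bernoulli}(p)$, with $0<p<1$, are independent. If $\xi_t=0$, then $w_t=0$ and time $t$ is called *clean*. The attacker knows $A^*$ and chooses $x_0$. It chooses $w_t$ from $x_0,\dots,x_t$, from $\xi_0,\dots,\xi_t$, and from private randomness.

In particular, the attacker sees neither the current input, the current noise, nor future attack times. We call $(\xi_t)$ the *schedule*. The attack times are *disclosed* if the learner receives $\xi_t$ after step $t$, and *hidden* otherwise.

**Assumption 2 (Input budget).** The learner draws $u_t$ from a distribution that depends on its past observations and private randomness. For every history,
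$$\mathbb E[\|u_t\|^2\mid\mathcal F_t]\le\psi\big(\max_{s\le t}\|x_s\|\big)^2,$$
where $\psi\ge0$ is a given nondecreasing function. The budget is *sublinear* if $\psi(r)/r\to0$ as $r\to\infty$.

Both assumptions are in force throughout. Passive observation and inputs of any fixed power are sublinear. Our lower bounds use only attackers of the following kind.

**Definition 1 (Regular attacker).** An attacker is *$(\lambda,W)$-regular* if $\|x_0\|\le W$ and $\|w_t\|\le W$ for all $t$, and the following hold given $\mathcal F_t$ and $\xi_t=1$:

- each entry of $w_t$ is positive or negative with probability $1/2$ each;
- the covariance of $w_t$ is at least $\lambda^2I$.

Such an attacker satisfies the sub-Gaussian, probabilistic-attack, non-degeneracy and sign assumptions of [1].

**Definition 2 (Identification time).** For a class of attackers, $T^*$ is the least $T$ at which some learner achieves $\mathbb P(\|\hat A-A^*\|\le1/3)\ge2/3$ for every $A^*$ with $\|A^*\|<1$ and every attacker in the class. The attacks are *unbounded* if the class contains all attackers.

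## IV. Main Results

### A. A Condition for Indistinguishability

**Definition 3.** Let $\kappa\ge1$. A pair $(A_0,A_1)$ is *$(L,\kappa)$-concealable* if $A_1=A_0+H\bar C$, where $\bar C\in\mathbb R^{k\times d}$ and $kL<d$, and some $D$ has the following property. For all $A\in\mathbb B(A_0,1/\kappa)\cup\mathbb B(A_1,1/\kappa)$ and $C\in\mathbb B(\bar C,1/\kappa)$, the matrix $\Gamma(A,C)$ is invertible and, with $g=g(A,C)$,
$$\|H\|,\ \|C\|,\ \|\Gamma(A,C)^{-1}\|,\ \max_{i\le L}\|A^i\|\ \le\ \kappa,$$
$$s_{\min}[\,g,Ag,\dots,A^{L-1}g\,]\ge1/\kappa,\qquad\min_i|g^i|\ge1/\kappa.$$

Large attacks will occur only at certain *reset times*. Fix an integer $m\ge1$. Put $t_1=-1$, which stands for the choice of $x_0$, and let $t_{j+1}$ be the first attack time that is at least $t_j+m$. Let $t_N$ be the last reset before $T$, and put $t_{N+1}=T$. Then $N\le\bar N:=1+\lfloor T/m\rfloor$. The schedule is *$(m,L)$-dense* if $t_{j+1}-t_j\le L+1$ for all $j\le N$.

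**Theorem 1.** *Let $(A_0,A_1)$ be $(L,\kappa)$-concealable. Let $\sigma,\lambda>0$, $\epsilon\in(0,1/\kappa]$, $\delta\in(0,1]$, and $Q=100\kappa dT/(\epsilon\delta)$. Suppose that $R_0=\sigma$ and*
$$R_j\ge Q^{13}\,\frac{\sigma+\lambda+\psi(Q^2R_j)}{\sigma}\,R_{j-1},\qquad1\le j\le\bar N.\tag{2}$$
*For $b=0,1$, let $\mathbb P_b$ denote the experiment in which $A^*$ is uniform on $\mathbb B(A_b,\epsilon)$. There is a $(\lambda,QR_{\bar N})$-regular attacker such that, for every learner and conditionally on any $(m,L)$-dense schedule, the laws of the learner's data under $\mathbb P_0$ and $\mathbb P_1$ are within $\delta$ in TV.*

*Proof.* Rescale so that $\sigma=1$, write $A=A^*$, and fix a dense schedule. Define
$$B_j=Q\big(1+\lambda+\psi(Q^2R_j)\big),\qquad M_j=Q^4B_j,\qquad\theta_j=Q^{-5}/R_{j-1}.$$
We repeatedly use
$$Q\ge100\kappa^2dT/\delta,\qquad R_j\ge Q^8M_jR_{j-1},\qquad L+1\le d,\qquad N(L+2)\le4dT.$$

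*Step 1: An idealized attacker.* The attacker maintains a matrix $C_j$, starting from $C_1=\bar C$. At each attack time it draws $a_t$ uniformly from $\{\pm1\}^d$. If the time is not a reset, it plays $w_t=\lambda a_t$.

At reset $j$, it draws $\zeta_j\sim N(0,I)$ and a fair sign $s_j$, and forms
$$z_j=\Gamma(A,C_j)^{-1}(s_jR_je_d+M_j\zeta_j).\tag{3}$$
For $j\ge2$, it plays $w_t=\lambda a_t+z_j-Ax_t$. For $j=1$, it sets $x_0$ equal to $z_1$ plus a simulated $N(0,I)$ noise.

Put $y_{j,i}=x_{t_j+i}$ for $1\le i\le t_{j+1}-t_j$. At time $t_{j+1}$, the attacker privately extends this sequence to $i=L+1$, using $A$, zero input, and simulated noise. Thus
$$y_{j,1}=z_j+v_{j,0}+n_{j,0},\qquad y_{j,i+1}=Ay_{j,i}+v_{j,i}+n_{j,i}\quad(1\le i\le L).\tag{4}$$
Here the $n_{j,i}$ are independent standard Gaussian vectors. The vector $v_{j,i}$ equals $u_t+\lambda\xi_ta_t$ at a real step $t=t_j+i$, and zero at a simulated step.

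With $Y_j=[y_{j,1},\dots,y_{j,L}]$, the attacker then updates
$$C_{j+1}=\begin{cases}C_j-C_jY_jY_j^+&\text{if }\|C_jY_jY_j^+\|\le\theta_j,\\C_j&\text{otherwise.}\end{cases}$$
Write $C_*=C_{N+1}$. Since $\theta_{j+1}\le\theta_j/2$, we always have
$$\|C_l-C_j\|\le2\theta_j\le2Q^{-5}\qquad(l\ge j).\tag{5}$$
Hence Definition 3 applies to every $(A,C_j)$, and (3) is well defined.

*Step 2: The likelihood.* Let $\omega$ consist of the learner's private random variables and all $a_t,s_j,z_j,y_{j,i}$. It determines the learner's data, all $v_{j,i}$, and all $C_j$ *without reference to $A$*.

As reference measure, take the law of the private variables and signs times Lebesgue measure on the $z_j$ and $y_{j,i}$. The density of $\omega$ given $A$ is
$$q(\omega\mid A)=\prod_{j=1}^NM_j^{-d}\,|\det\Gamma(A,C_j)|\ \varphi(\zeta_j)\prod_{i=0}^L\varphi(n_{j,i}).\tag{6}$$
Here $\varphi$ is the standard Gaussian density, and $\zeta_j,n_{j,i}$ are the functions of $(A,\omega)$ obtained by solving (3) and (4).

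*Step 3: The excitation is erased.* Under $\mathbb P_b$, let $G$ be the event that

- $\|A-A_b\|\le\epsilon-Q^{-2}$;
- all $\zeta_j$ and $n_{j,i}$ have norm at most $Q$;
- $\|u_t\|\le Q\,\psi(\max_{s\le t}\|x_s\|)$ for all $t$.

Volume scaling and Markov's inequality give
$$\mathbb P_b(G^c)\le(d^2/\epsilon+4d^2T+T)/Q^2\le\delta/4.$$

Work on $G$, and put $g_j=g(A,C_j)$. By (4),
$$y_{j,i}=A^{i-1}z_j+\eta_{j,i},\qquad\eta_{j,i}=\sum_{l=0}^{i-1}A^{i-1-l}(v_{j,l}+n_{j,l}).\tag{7}$$
Suppose that all states preceding $y_{j,i}$ have norm at most $Q^2R_j$. Then $\|v_{j,l}+n_{j,l}\|\le B_j$ for $l<i$, so $\|\eta_{j,i}\|\le d\kappa B_j$. It follows that
$$\|y_{j,i}-s_jR_jA^{i-1}g_j\|\le\kappa^2QM_j+d\kappa B_j\le Q^2M_j,\qquad\|y_{j,i}\|\le Q^2R_j.\tag{8}$$
By induction, these bounds hold for all $j$ and all $i\le L+1$. Therefore
$$s_{\min}(Y_j)\ge R_j/\kappa-\sqrt d\,Q^2M_j\ge R_j/Q.$$

By (3), the vector $C_jA^{i-1}z_j$ is the $i$th block of $M_j\zeta_j$ for $i\le L$. So (7) gives
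$$\|C_jY_j\|\le QM_j+d^{3/2}\kappa^2B_j\le2QM_j.$$
Consequently, $\|C_jY_jY_j^+\|\le2Q^2M_j/R_j\le\theta_j$. The update is therefore made, and $C_{j+1}Y_j=0$. By (5) and (8), for $i\le L$,
$$\|HC_*y_{j,i}\|=\|H(C_*-C_{j+1})y_{j,i}\|\le2\kappa\theta_{j+1}Q^2R_j\le Q^{-2}.\tag{9}$$

*Step 4: The attacks do not reveal the matrix.* Under $\mathbb P_0$ and on $G$, put $A'=A+HC_*$. Since $A'-A_1=A-A_0+H(C_*-\bar C)$, the bound (5) gives $A'\in\mathbb B(A_1,\epsilon)$. We compare the factors of (6) at $A$ and $A'$ for the same $\omega$. Primes mark quantities computed at $A'$.

For the noises, $n'_{j,0}=n_{j,0}$, and (9) gives $\|n'_{j,i}-n_{j,i}\|\le Q^{-2}$.

For the resets, (7) also holds at $A'$, with $\|\eta'_{j,i}\|\le2d\kappa B_j$. The $i$th block of $M_j(\zeta'_j-\zeta_j)$ is
$$C_j\big((A')^{i-1}-A^{i-1}\big)z_j=C_j(\eta_{j,i}-\eta'_{j,i}),$$
and the block corresponding to $D$ is zero. The large vector $z_j$ has cancelled, and
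$$\|\zeta'_j-\zeta_j\|\le3d^{3/2}\kappa^2B_j/M_j\le Q^{-2}.$$

For the determinants, put $A''=A+H(C_*-C_j)\in\mathbb B(A_0,\epsilon)$. Then $A'=A''+HC_j$, so Lemma 1 gives $\det\Gamma(A',C_j)=\det\Gamma(A'',C_j)$. Telescoping the powers of $A''$ and $A$ yields
$$\|\Gamma(A,C_j)^{-1}\Gamma(A'',C_j)-I\|\le d^{3/2}\kappa^4\|A''-A\|\le2d^{3/2}\kappa^5Q^{-5}\le\frac1{dQ}.$$
The ratio of the absolute determinants is thus at least $1-1/Q$.

If $\|x\|\le Q$ and $\|x'-x\|\le Q^{-2}$, then $\varphi(x')\ge(1-2/Q)\varphi(x)$. At most $N(L+2)$ factors of (6) change, so
$$q(\omega\mid A')\ge(1-8dT/Q)\,q(\omega\mid A)\ge(1-\delta/4)\,q(\omega\mid A).$$
The two priors have equal densities on their supports. Lemma 2 with $S(\omega)=HC_*$ shows that the laws of $\omega$ are within $\delta/2$ in TV.

*Step 5: Regularity.* The actual attacker follows Step 1 but may give up, after which it plays only $\lambda a_t$ at attack times. It gives up in three cases:

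- two consecutive resets are more than $L+1$ steps apart;
- the proposed $x_0$ has norm above $QR_1$, in which case it sets $x_0=0$;
- at a reset $j\ge2$, the vector $b_j=M_j\Gamma(A,C_j)^{-1}\zeta_j-Ax_{t_j}$ has norm above $R_j/Q$.

None of these occurs on $G$ for a dense schedule. Indeed, (8) gives $\|x_0\|\le\kappa R_1+Q^2M_1$ and $\|b_j\|\le\kappa QM_j+\kappa Q^2R_{j-1}$. Each law therefore changes by at most $\delta/4$, and the total distance is at most $\delta$.

The test on $b_j$ does not involve $s_j$ or $a_t$. If it is passed, then $w_t=s_jR_jg_j+b_j+\lambda a_t$ has norm at most $QR_j$. Since $R_j|g_j^i|\ge R_j/\kappa>R_j/Q+\lambda$, the sign of $w_t^i$ is $s_j\operatorname{sgn}(g_j^i)$, which is fair. Finally, every attack contains the independent summand $\lambda a_t$, so its covariance is at least $\lambda^2I$. ∎

The next lemma supplies concealable pairs.

**Lemma 4.**

1. *If $\operatorname{rank}(A_1-A_0)\le k$ and $kL<d$, then arbitrarily close to $(A_0,A_1)$ there is a pair that is $(L,\kappa)$-concealable for some $\kappa$.*
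2. *With $\rho=1-1/d$, there is a $(d-1,cd^2)$-concealable pair with $\|A_0\|=\|A_1\|=\rho$ and $\|A_1-A_0\|=2\rho$.*

*Proof.* Let $J$ be the shift with $Je_1=0$ and $Je_{i+1}=e_i$. Let $P$ be an orthogonal matrix with $Pe_d=(1,\dots,1)^\top/\sqrt d$. Replacing $(A,C,D)$ by $(PAP^\top,CP^\top,DP^\top)$ replaces $\Gamma$ by $\Gamma P^\top$ and $g$ by $Pg$.

For part 1, put $\tilde g=\operatorname{adj}(\Gamma)e_d$. Consider three polynomials in $(A,C,D)$: the determinant of $\Gamma$, the Gram determinant of $\tilde g,A\tilde g,\dots,A^{L-1}\tilde g$, and the product of the entries of $\tilde g$.

Take $A=J$, let $C$ have rows $e_1^\top,e_{L+1}^\top,\dots,e_{(k-1)L+1}^\top$, and let $D$ have rows $e_{kL+1}^\top,\dots,e_d^\top$. Then $\Gamma$ is a permutation matrix, $g=e_d$, and $A^ig=e_{d-i}$. After conjugation by $P$, all three polynomials are nonzero. They are therefore simultaneously nonzero on a dense set.

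Write $A_1-A_0=HC$. Choose $(\tilde A_0,\bar C,D)$ in the dense set with $(\tilde A_0,\bar C)$ close to $(A_0,C)$, and put $\tilde A_1=\tilde A_0+H\bar C$. By Lemma 1, $\Gamma(\tilde A_1,\bar C)$ is invertible and gives the same $g$. Also $\tilde A_1^ig=\tilde A_0^ig$ for $i\le L$, because $\bar C\tilde A_0^ig=0$ for $i<L$. Definition 3 now holds for large $\kappa$ by continuity.

For part 2, take
$$A_0=\rho(J-e_de_1^\top),\quad A_1=\rho(J+e_de_1^\top),\quad\bar C=e_1^\top,\quad H=2\rho e_d,\quad D=e_d^\top.$$
For both matrices, $\Gamma=\operatorname{diag}(1,\rho,\dots,\rho^{d-2},1)$ and $A_b^ig=\rho^ie_{d-i}$ for $i<d$. Note that $\rho^{d-1}\ge1/3$. After conjugation by $P$, we have $\|\Gamma^{-1}\|\le3$, $s_{\min}[g,\dots,A_b^{d-2}g]\ge1/3$, and $|g^i|=1/\sqrt d$.

Now perturb $A_b$ and $\bar C$ by at most $1/\kappa=1/(cd^2)$. The state matrix remains a contraction, so its first $d$ powers move by at most $d/\kappa$. Hence $\Gamma$ moves by at most $2/(c\sqrt d)$. Then $\Gamma^{-1}$ and $g$ move by $O(1/(c\sqrt d))$, and $[g,\dots,A^{d-2}g]$ moves by $O(1/c)$. Definition 3 holds for large $c$. ∎

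### B. Identification under Unbounded Attacks

Let $\pi_\ell(T)$ be the probability that $T$ steps contain $\ell$ consecutive clean times. A union bound gives $\pi_\ell(T)\le T(1-p)^\ell$. We now state the main theorem.

**Theorem 2.** *Suppose that the budget is sublinear and the attack times are disclosed. Let $\sigma,\lambda,\epsilon>0$ and $\delta\in(0,1]$. Let $A_0,A_1$ be any matrices with $\operatorname{rank}(A_1-A_0)\le k$, where $1\le k<d$.*

*For every $T$, there are a finite $W$, a $(\lambda,W)$-regular attacker, and priors on $\mathbb B(A_0,\epsilon)$ and $\mathbb B(A_1,\epsilon)$ under which the two laws of any learner's data are within*
$$\pi_{\lceil d/k\rceil}(T)+\delta$$
*in TV. In particular, under unbounded attacks,*
$$\pi_d(T^*)\ge\frac13\qquad\text{and}\qquad T^*\ge\frac13(1-p)^{-d}.\tag{10}$$

*Proof.* Put $L=\lceil d/k\rceil-1$ and $m=1$. Then $kL<d$, and a schedule is $(1,L)$-dense exactly when it has no $\lceil d/k\rceil$ consecutive clean times.

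Lemma 4 gives a concealable pair within $\epsilon/2$ of $(A_0,A_1)$. Since $\psi$ is sublinear, (2) can be met by choosing each $R_j$ large enough. Apply Theorem 1 with radius $\min\{\epsilon/2,1/\kappa\}$. Averaging over the schedule, which is independent of $A^*$, proves the first claim.

For (10), take $A_0=0$, $A_1=0.9\,e_1e_1^\top$ and $\epsilon=0.05$. Both balls consist of contractions, and their distance exceeds $2/3$. A learner that meets Definition 2 therefore separates the two laws by at least $1/3$ in TV. Let $\delta\to0$. ∎

The noise need not act on the dynamics.

**Corollary 1.** *Let $\sigma=0$ and $\psi\equiv U\ge0$. Suppose that the learner observes each $x_t$ with independent $N(0,\sigma_y^2I)$ error, where $\sigma_y>0$. Then the conclusions of Theorem 2 still hold.*

*Proof.* The attacker draws $\tilde n_t\sim N(0,\tilde\sigma^2I)$ and forms
$$\tilde x_t=x_t+\sum_{l<t}(A^*)^{t-1-l}\tilde n_l.$$
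This sequence obeys (1) with noise level $\tilde\sigma$. The attacker applies the strategy of Theorem 2 to it.

If the sensors read $\tilde x_t$ in place of $x_t$, Theorem 2 applies, with the sensor errors counted as private randomness of the learner. By the chain rule, the Kullback–Leibler divergence between that experiment and the true one is at most
$$\sum_t\frac{\mathbb E\|\tilde x_t-x_t\|^2}{2\sigma_y^2}.$$
The priors have bounded support and do not depend on $\tilde\sigma$, so this tends to zero with $\tilde\sigma$. Pinsker's inequality completes the proof. ∎

**Remark 1.** For $U=0$, Corollary 1 concerns exactly the dynamics of [1]. It does not contradict that paper, whose bound grows with $W$. It shows that, with any Gaussian sensor noise, no estimator has a sample bound that is both polynomial in $d$ and independent of $W$.

We next show that the lower bound has the right form.

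**Theorem 3.** *Let $\|A^*\|\le1$, let $\epsilon,\delta\in(0,1)$, and let the inputs be independent $N(0,U^2I/d)$ vectors. Suppose that $U/\sigma$ exceeds a threshold depending only on $d,p,T,\epsilon,\delta$. The following hold against every attacker.*

1. *With disclosed times, some estimator has error at most $\epsilon$ with probability at least $\pi_d(T-1)-\delta$.*
2. *With hidden times and $\gamma:=1-2p>0$, some estimator has error at most $\epsilon$ with probability at least $1-4\delta$ when*
$$T\ge\frac{2\ell}{\delta}(1-p)^{-\ell},\qquad\ell=\left\lceil\frac{5d\log(2/\gamma)+2\log(1/\delta)}{\log(1+\gamma)}\right\rceil.$$

*Proof.* For part 1, take the first clean run $t,\dots,t+d-1$ with $t\ge1$. Put $X=[x_t,\dots,x_{t+d-1}]$ and solve $\hat Ax_s=x_{s+1}-u_s$ on this run. Then
$$\hat A-A^*=[n_t,\dots,n_{t+d-1}]X^{-1}.$$

Condition on the schedule, the noises, $\mathcal F_{t-1}$ and $w_{t-1}$. The inputs $u_{t-1},\dots,u_{t+d-2}$ are an invertible affine function of $X$. Its linear part is block bidiagonal and has norm at most 2. Hence the $d^2$ entries of $X$ are jointly Gaussian with covariance at least $U^2I/(4d)$.

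So $X$ is distributed as an independent matrix plus a matrix of independent $N(0,U^2/(4d))$ entries. By Lemma 3(2), $\|X^{-1}\|\le10d/(\delta U)$ except with probability $\delta/2$. The claim follows for large $U/\sigma$.

For part 2, use $K=\lceil(1-p)^{-\ell}/\delta\rceil$ disjoint windows of length $\ell$. Put $r=\sigma\sqrt{2dT/\delta}$, so that $\max_t\|n_t\|\le r$ except with probability $\delta/2$. The estimator returns any $A'$ with $\|A'\|\le1$ that satisfies $\|x_{t+1}-u_t-A'x_t\|\le r$ throughout some window. Except with probability $e^{-1/\delta}\le\delta$, some window is entirely clean, and then $A^*$ qualifies.

Let $Z$ be the number of clean times in a window. Since $p+(1-p)\gamma/2\le1/2$ and $1-p=(1+\gamma)/2$,
$$\mathbb P(Z\le5d)\le(2/\gamma)^{5d}\,\mathbb E[(\gamma/2)^Z]\le(2/\gamma)^{5d}2^{-\ell}\le\delta^2(1-p)^\ell.$$
Thus every window has more than $5d$ clean times, except with probability $2\delta$.

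Suppose that a matrix $A'$ with $\|A'-A^*\|\ge\epsilon$ fits a window, indexed by $0,\dots,\ell-1$. Put $\eta_t(A',u)=\sum_{l<t}(A')^{t-1-l}u_l$. Then $x_t$ is within $\ell r$ of $(A')^tx_0+\eta_t(A',u)$, and $\|(A'-A^*)x_t\|\le2r$ at clean times.

Rescale the inputs to be standard Gaussian, and put $h=(2\ell+2)r\sqrt d/U$. The inputs of this window then lie in $E_h(A^*)$. Here $E_h(A)$ is the set of $u\in\mathbb R^{d\ell}$ for which there exist $x\in\mathbb R^d$, a set $S\subset\{1,\dots,\ell-1\}$ of size $5d$, and $A'$ with $\|A'\|\le1$ and $\|A'-A\|\ge\epsilon$, such that
$$\big\|(A'-A)\big((A')^tx+\eta_t(A',u)\big)\big\|\le h\qquad(t\in S).\tag{11}$$
It suffices to prove that $\sup_{\|A\|\le1}\mathbb P(E_h(A))\to0$ as $h\to0$. A union bound over the windows then costs at most $\delta/2$ for large $U/\sigma$.

Suppose otherwise. Then there are $h_n\to0$ and $A_n\to A$ such that a set of $u$ of positive measure lies in infinitely many $E_{h_n}(A_n)$. Fix such a $u$, with witnesses $x_n$ and $A'_n$. Along a subsequence, $S$ is constant and $A'_n\to A'\ne A$.

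Let $k=\operatorname{rank}(A'-A)$, and write $A'-A=HC$, where $C$ consists of $k$ independent rows of $A'-A$. Let $C_n$ consist of the same rows of $A'_n-A_n$. By (11),
$$-C_n(A'_n)^tx_n\to C\eta_t(A+HC,u)\qquad(t\in S).$$

By the Cayley–Hamilton theorem, each sequence on the left obeys a monic scalar recurrence of order $d$. Such $\mathbb R^k$-valued sequences depend polynomially on $d$ coefficients and $kd$ initial values. By Lemma 3(4), the closure $\mathcal Z$ of the set of their restrictions to $S$ has dimension at most $d+kd$. We have shown that
$$(C\eta_t(A+HC,u))_{t\in S}=z\qquad\text{for some }z\in\mathcal Z.$$

For fixed $(H,C,z)$, these are $5dk$ independent linear equations in $u$. This is because $u\mapsto(\eta_1,\dots,\eta_\ell)$ is bijective and $C$ has rank $k$. Hence $u$ lies in a semialgebraic set of dimension at most
$$2dk+(d+kd)+(d\ell-5dk)<d\ell.$$
There are finitely many choices of $(S,k)$, so all such $u$ lie in a null set. This is a contradiction. ∎

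**Remark 2 (Waiting is optimal).** Let $T_0=\min\{T:\pi_d(T)\ge1/3\}$. Three disjoint blocks give $\pi_d(3T_0)\ge19/27$. For $\psi\equiv U$ and large $U/\sigma$, Theorems 2 and 3 therefore yield
$$T_0\le T^*\le3T_0+1\quad\text{with disclosed times},$$
$$\tfrac13e^{pd}\le T^*\le c\,d\,e^{cpd}\quad\text{with hidden times and }p\le1/4.$$
In the second case, $T^*$ is polynomial in $d$ exactly when $p=O(\log d/d)$.

### C. Identification under Bounded Attacks

We now determine how fast the cost grows with the size of the attacks.

**Theorem 4.** *Let $\psi\equiv U$, $W\ge U\ge\sigma>0$, and $0<\lambda\le U$.*

1. *For $(\lambda,W)$-regular attackers and disclosed times, $T^*>T$ whenever*
$$1\le T\le\min\left\{\frac d2\left(\frac{\log(W/\sigma)}{c\log(dTU/\sigma)}-2\right),\ \frac{(1-p)^{-d/2}}{10}\right\}.$$
2. *For all attackers with $\|x_0\|,\|w_t\|\le W$, hidden times, and $\gamma=1-2p>0$, we have $T^*\le T$ whenever*
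$$T\ge c\left(\frac{d\log(TW/\sigma)}{\gamma\log(U/\sigma)}+\frac1{\gamma^2}\right)\qquad\text{and}\qquad\frac U\sigma\ge\left(\frac{cd\log T}{\gamma}\right)^2.$$

*Proof.* For part 1, apply Theorem 1 to the pair in Lemma 4(2), with $m=\lceil d/2\rceil$, $\epsilon=1/\kappa$ and $\delta=1/10$. Then $Q=O(d^5T)$, and (2) holds with $R_j=\sigma K^j$ and $K=3Q^{13}U/\sigma$. Since $\log K\le c\log(dTU/\sigma)$, we have
$$QR_{\bar N}\le\sigma K^{2+2T/d}\le W.$$

If the schedule is not $(m,d-1)$-dense, then some interval $[t_j+m,t_j+d]$ within the horizon is clean. It contains at least $d/2$ times, so this has probability at most $T(1-p)^{d/2}\le1/10$. The two laws are thus within $1/5$ in TV. The two balls consist of contractions and are more than $2/3$ apart, so no learner meets Definition 2.

For part 2, use independent $N(0,U^2I/d)$ inputs and put $r=\sigma(\sqrt d+\sqrt{2\log(12T)})$. Let $\hat A$ maximize the number of times with $\|x_{t+1}-u_t-\hat Ax_t\|\le r$.

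By Gaussian concentration and Hoeffding's inequality, the following hold together with probability at least $3/4$: all $\|n_t\|\le r$, all $\|u_t\|\le Ur/\sigma$, and at most $(p+\gamma/4)T$ attacks occur. On this event, $\|x_t\|\le6TWr/\sigma$. Also, $\hat A$ fits at least $\gamma T/2$ clean times, of which at least $n=\lceil\gamma T/4\rceil$ are positive. At these times, $\|(\hat A-A^*)x_t\|\le2r$.

If $\|\hat A-A^*\|>1/3$, some unit vector $v$ has $|v^\top x_t|\le6r$ at these times. Then some point $v'$ of a fixed $\sigma/(TW)$-net has $|v'^\top x_t|\le12r$ there. For fixed $v'$, each such inequality has probability at most $10r\sqrt d/U$ given $\mathcal F_{t-1}$. A union bound over the net and the sets of times gives probability at most
$$\left(\frac{3TW}\sigma\right)^d\binom Tn\left(\frac{10r\sqrt d}U\right)^n\le\left(\frac{3TW}\sigma\right)^d\left(\frac\sigma U\right)^{n/2}\le\frac1{12}.\qquad∎$$

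**Remark 3.** Fix $p<1/2$ and put $\bar T=d\log(W/\sigma)/\log(U/\sigma)$. For a constant $c_p$ depending on $p$, Theorem 4 gives $T^*=\Theta(\bar T)$ whenever $c_pd\le\bar T\le(1-p)^{-d/2}$ and $U/\sigma\ge c_p\bar T^3$. The exponential barrier therefore requires enormous attacks. A known bound on their size removes it at a logarithmic price.

**Remark 4 (Noise and adaptivity are both needed).** Let $p<1/2$, and consider the estimator of Theorem 4(2) under unbounded attacks.

- If $\sigma=0$, any $d$ of the states $x_1,\dots,x_T$ are linearly independent almost surely.
- If $x_0$ and the attacks are independent of the inputs and noise, the argument of Theorem 3(1) bounds the inverse of every such $d\times d$ matrix, after a union bound.

In both cases, $O(d/\gamma+1/\gamma^2)$ samples suffice, with $U/\sigma$ large in the second case.

### D. Identification with Inputs Proportional to the State

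Theorem 2 covers every sublinear budget. We now show that a linear budget with any positive slope is enough. Fix $\beta\in(0,1]$ and $U>0$, and put $\nu_t=\max\{\|x_t\|,U\}$. Use
$$u_t\sim N\Big(0,\frac{\beta^2\nu_t^2}dI\Big),\qquad\hat A\in\arg\min_A\sum_{t=0}^{T-1}\frac{\|x_{t+1}-u_t-Ax_t\|_1}{\nu_t}.\tag{12}$$
Normalization of regressors is standard in adaptive control [18] and robust regression [12]. The second half of the proof below adapts the optimality condition and the sign-balancing idea of [1].

**Theorem 5.** *Let $\|A^*\|\le1$, $U\ge\sigma\sqrt d$ and $\delta\in(0,1)$, and let the attack times be hidden. Suppose that one of the following holds:*

- *$p<1/2$, and $\gamma=1-2p$;*
- *each $w_t^i$ is equally likely to be positive and negative given $\mathcal F_t$, and $\gamma=1-p$.*

*For attacks of any size, with probability at least $1-\delta$, every solution of (12) satisfies*
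$$\|\hat A-A^*\|_F\le\frac{c\,d\,\sigma}{\beta\gamma(1-p)U}\qquad\text{when}\qquad T\ge\frac{c\,d\log(d/(\beta\delta))}{\beta^2\gamma^2(1-p)^2}.$$
*In particular, the recovery is exact if $\sigma=0$.*

*Proof.* Put $\bar x_t=x_t/\nu_t$, so $\|\bar x_t\|\le1$. Fix a unit vector $v$, and condition on $\mathcal F_{t-1}$ and $\xi_{t-1}=0$. The Gaussian density bound and Markov's inequality give
$$\mathbb P\Big(|v^\top x_t|\le\frac{\beta\nu_{t-1}}{4\sqrt d}\Big)\le\frac15,\qquad\mathbb P\big(\|u_{t-1}+n_{t-1}\|>3\nu_{t-1}\big)\le\frac29.$$
Outside these events, $\nu_t\le4\nu_{t-1}$ and $|v^\top\bar x_t|\ge\beta/(16\sqrt d)$. Thus, given $\mathcal F_{t-1}$, time $t$ is clean and satisfies this bound with probability at least $(1-p)^2/2$.

Apply the Chernoff bound over odd $t$. There are at least $(1-p)^2T/12$ such times, except with probability $e^{-(1-p)^2T/48}$. Using a $\beta/(32\sqrt d)$-net, we obtain, with probability at least $1-\delta/3$,
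$$\sum_t(1-\xi_t)|v^\top\bar x_t|\ge\frac{(1-p)^2\beta T}{384\sqrt d}\|v\|\qquad\text{for all }v\in\mathbb R^d.\tag{13}$$

The problem (12) separates over rows. Fix a row $i$, and let $\Delta^\top$ be row $i$ of $A^*-\hat A$. Optimality, the triangle inequality, and convexity of the absolute value give
$$\sum_t\Big[(1-\xi_t)|\Delta^\top\bar x_t|+\operatorname{sgn}(w_t^i)\,\Delta^\top\bar x_t\Big]\le\frac2U\sum_t|n_t^i|.\tag{14}$$

Let $\mu_t=\mathbb E[\operatorname{sgn}(w_t^i)\mid\mathcal F_t]$. In both cases of the theorem, $|\mu_t|\le1-p-\gamma$. The variables
$$\chi_t=\operatorname{sgn}(w_t^i)-(1-\xi_t)\frac{\mu_t}{1-p}$$
are martingale differences bounded by 1. The left side of (14) is at least
$$\frac\gamma{1-p}\sum_t(1-\xi_t)|\Delta^\top\bar x_t|-\|\Delta\|\,\Big\|\sum_t\chi_t\bar x_t\Big\|.$$

By Lemma 3(3), the last norm is at most $\beta\gamma(1-p)T/(768\sqrt d)$ for all $i$, except with probability $\delta/3$. By Gaussian concentration, $\sum_t|n_t^i|\le2\sigma T$ for all $i$, except with probability $de^{-T/2}\le\delta/3$. Combining these bounds with (13) gives
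$$\frac{\beta\gamma(1-p)T}{768\sqrt d}\|\Delta\|\le\frac{4\sigma T}U.$$
Summing the squared row errors completes the proof. ∎

**Remark 5.** If $\|A^*\|^2+\beta^2<1$, the inputs in (12) keep the unattacked system mean-square stable. They defeat the attack of Theorem 1 because the required rotation of the hyperplane no longer shrinks as the attack grows.

## V. Examples

The following examples are evaluations of the theorems and involve no simulation.

**Example 1 (Stability cannot be tested).** Take $A_0=0$, $A_1=2e_1e_1^\top$ and $\epsilon=0.1$. Every matrix in the first ball has norm at most $0.1$. Every matrix in the second has an eigenvalue of modulus at least $1.9$.

For $d=100$, $p=0.3$ and $T=10^{13}$, we have $T(1-p)^d<0.004$. By Theorem 2, under unbounded attacks, every test of stability with a sublinear budget has worst-case error probability above $0.49$. This is so although the learner holds about $7\times10^{12}$ transitions that it knows to be clean.

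**Example 2 (Periodic attacks).** Theorem 1 holds for each fixed dense schedule, including one attack every $d$ steps with $L=d-1$. An attacker with this schedule can prevent identification over any prescribed horizon. Any smaller long-run attack frequency leaves a clean run of length $d$, to which the proof of Theorem 3(1) applies. With disclosed times and strong inputs of fixed power, the breakdown frequency is therefore exactly $1/d$.

## VI. Conclusion

We have shown that large adaptive attacks can remove the information from transitions that they do not touch. With any Gaussian noise and any sublinear input budget, identification requires a run of $d$ consecutive clean steps, and hence exponentially many samples for fixed $p$. A bound on the attacks reduces the cost to a logarithm of that bound. Inputs proportional to the state remove the dependence on the attack size altogether.

For hidden attack times, we have determined the exponent only up to a constant factor, and the signal-to-noise threshold in Theorem 3(2) is not explicit. The exact exponent in that case remains open.

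## References

[1] J. Kim and J. Lavaei, "Prevailing against adversarial noncentral disturbances: Exact recovery of linear systems with the $l_1$-norm estimator," arXiv:2410.03218, 2024.

[2] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, 1982.

[3] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[4] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," *J. Mach. Learn. Res.*, 2024.

[5] M. Simchowitz, R. Boczar, and B. Recht, "Learning linear dynamical systems with semi-parametric least squares," *COLT*, 2019.

[6] B. Yalcin, H. Zhang, J. Lavaei, and M. Arcak, "Exact recovery for system identification with more corrupt data than clean data," *IEEE Open J. Control Syst.*, 2025.

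[7] H. Zhang, B. Yalcin, J. Lavaei, and E. D. Sontag, "Exact recovery guarantees for parameterized non-linear system identification problem under adversarial attacks," arXiv:2409.00276, 2024.

[8] J. Kim and J. Lavaei, "Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes," arXiv:2603.27586, 2026.

[9] J. Kim and J. Lavaei, "System identification under noise and attack regimes: Agnostic and composite robustness," arXiv:2602.07288, 2026.

[10] V. Kanakeri and A. Mitra, "Outlier-robust linear system identification under heavy-tailed noise," arXiv:2501.00421, 2025.

[11] A. K. Ruwanpathirana and H. Tyagi, "RobustLDS: Learning linear dynamical systems under adversarial corruptions," arXiv:2610.11906, 2026.

[12] I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," arXiv:2109.04623, 2021.

[13] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120, 2021.

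[14] M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Systems Control Lett.*, 1993.

[15] P. C. B. Phillips and T. Magdalinos, "Inconsistent VAR regression with common explosive roots," *Econometric Theory*, 2013.

[16] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," *ICML*, 2019.

[17] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, 2013.

[18] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, 2006.

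[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[22] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
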